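# Sharp Limits for Stationary Frame Shrinkage Iterations, and an Unbiased Split Bregman Method in Spatial Domain

Claude

*Autonomous unpublished manuscript*

**Abstract**

Plonka and Ma run their curvelet-wavelet split Bregman method in spatial domain, where only images are stored and each frame enters through frame soft shrinkage. For redundant frames this changes the limit. We determine how far the defect can be repaired by stationary schemes that call $q$ frame shrinkages per step and combine images with fixed scalar coefficients. For $\ell_1$ denoising with unions of $r$ orthonormal bases in dimension at least 12, there is a sharp transition at $q=r$. For $q<r$, no scheme has the correct fixed points on all such frames. Moreover, every averaged scheme then has worst-case error at least $c/k$ after $k$ steps, for one fixed frame and starting point and over a bounded set of data. For $q=r$, correct fixed points and a geometric rate that is uniform in the data are both possible.

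One shrinkage per step still suffices if a stored image may grow. Shrinking the running sum of the iterates gives a method whose iterates converge to a true minimizer, for all Parseval frames and measurement matrices and without a uniqueness assumption. For denoising it attains the optimal uniform order $1/k$.

**Keywords:** split Bregman iteration, frame shrinkage, analysis model, fixed-point encoding, lower bounds, compressed sensing

## 1 Introduction

### 1.1 Background

The split Bregman method [8, 5] minimizes functionals that contain the $\ell_1$-norm of frame coefficients. Its Bregman variable has one entry per coefficient, so for a redundant frame it is much larger than the image. Plonka and Ma [19] therefore give a second version of their algorithm, in which all variables are images. This is the version that they prefer.

The second version rests on frame shrinkage, that is, on analysis, thresholding and synthesis. Frame shrinkage is a proximity operator, but in general not that of the $\ell_1$-norm of the coefficients [7, 9]. Algorithms that substitute one for the other solve a modified model [13, 22]. The usual remedy is to make the threshold small, at the price of small steps [3, 11, 22].

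We ask whether a better arrangement of the iteration removes this bias with fixed parameters. We allow any number of auxiliary images and several shrinkages with different thresholds in each step.

### 1.2 The models and the iteration in spatial domain

Let $\Psi\in\mathbb R^{M\times N}$ be a Parseval frame, $\Psi^T\Psi=I$. Its rows $\psi_i$ are called atoms. For a diagonal matrix $\Lambda\ge0$ put $J(u)=\|\Lambda\Psi u\|_1$. This includes the two-frame penalty of [19], with $\Psi=2^{-1/2}(\Psi_c^T,\Psi_w^T)^T$ and $\Lambda=\sqrt2\,\mathrm{diag}(|\Lambda_c|,|\Lambda_w|)$. Given $\Phi\in\mathbb R^{K\times N}$ and data $f$, we consider two problems.

**Denoising model.**
$$\min_u\ J(u)+\tfrac12\|f-\Phi u\|^2. \tag{1.1}$$

**Reconstruction model.** For $f$ in the range of $\Phi$,
$$\min_u\ J(u)\quad\text{s.t.}\quad\Phi u=f. \tag{1.2}$$

For $\Sigma=\mathrm{diag}(\sigma_i)\ge0$, let $P_\Sigma$ be the projection onto the box $B_\Sigma=\{p:|p_i|\le\sigma_i\}$. Soft thresholding is $I-P_\Sigma$. The frame shrinkage and its complement are
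$$\mathcal S_\Sigma=\Psi^T(I-P_\Sigma)\Psi,\qquad \mathcal C_\Sigma=I-\mathcal S_\Sigma=\Psi^TP_\Sigma\Psi .$$
For $\Phi=I$, the solution $u=u^*(f)$ of (1.1) is unique and is characterized by
$$f-u\in\Psi^TB_\Lambda,\qquad\langle f-u,u\rangle=J(u). \tag{1.3}$$

After elimination of the split variable, the split Bregman method for (1.1) reads
$$\begin{aligned}u^{k+1}&=(\Phi^T\Phi+\mu I)^{-1}\big(\Phi^Tf+\mu(u^k+b^{k-1}-2b^k)\big),\\ \beta^{k+1}&=P_{\Lambda/\mu}(\beta^k+\Psi u^{k+1}),\qquad b^{k+1}=\Psi^T\beta^{k+1}.\end{aligned} \tag{1.4}$$
The spatial version [19, Table 2] replaces the second line, for each of its two frames, by
$$b^{k+1}=\mathcal C_{\Lambda/\mu}(b^k+u^{k+1}). \tag{1.5}$$

The proof of [19, Theorem 2.2] ends with the assertion that fixed points of this version also solve the model. This can fail for redundant frames. Take $N=1$, $\Phi=1$, $\Psi_c=(3/5,4/5)^T$, $\Lambda_c=I$, $\Lambda_w=0$ and $f=7/5$. The minimizer is $0$. A fixed point with $u=0$ would require the shrinkage of $f/\mu$ to vanish, but it equals $12/(125\mu)$.

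### 1.3 Spatial-domain schemes and main results

For the lower bounds we take $\Phi=I$ and $\Lambda=\lambda I$ with $\lambda>0$. Let $\mathcal P_r$ be the class of Parseval frames with $M=rN$, divided into $r$ square blocks $\Psi_1,\dots,\Psi_r$. Let $\mathcal U_r\subset\mathcal P_r$ consist of the unions of orthonormal bases, for which every $\sqrt r\,\Psi_l$ is orthogonal. Cycle-spun wavelet bases are examples.

**Definition.** A *scheme with $q$ shrinkages*, $q\ge1$, has a state $z$ consisting of finitely many images. One step computes, for $j=1,\dots,q$,
$$y_j=\text{a linear combination of } f,\ \text{the images in } z,\ \text{and } c_1,\dots,c_{j-1},\qquad c_j=\mathcal C_{\Sigma_j}(y_j).$$
Each $\Sigma_j\ge0$ is constant on each block. The images of the new state $F_f(z)$ and the output $U_f(z)$ are linear combinations of $f$, the images in $z$, and $c_1,\dots,c_q$. All coefficients are scalars. Coefficients and thresholds may depend on $N,r,\lambda$, but not on $\Psi$, $f$ or the step. We write
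$$z^{k+1}=F_f(z^k),\qquad u^{k+1}=U_f(z^k).$$

A scheme is *exact* on a class if, for each frame in the class and each $f$, the map $F_f$ has a fixed point and every fixed point has output $u^*(f)$. This is necessary for a convergence theorem like [19, Theorem 3.2].

A scheme is *averaged* on a class if, for each frame and each $f$, there are $\alpha>0$ and a Euclidean norm on the states such that
$$\|F_fz-F_fz'\|^2+\alpha\|(z-F_fz)-(z'-F_fz')\|^2\le\|z-z'\|^2\quad\text{for all }z,z'. \tag{1.6}$$
This property underlies the standard convergence proofs for splitting methods. For example, [19, Table 2] with $\Lambda_w=0$, written in its Douglas-Rachford variables, is an averaged scheme with $q=1$.

For $N\ge12$, our results on $\mathcal U_r$ are as follows.

| | $1\le q<r$ | $q\ge r$ |
|---|---|---|
| Does an exact scheme exist? | no | yes |
| Best worst-case rate of an averaged scheme (fixed frame, bounded data and starting points) | order $1/k$ | geometric |

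In particular, no scheme is exact for all Parseval frames, however many images it stores. Section 2 proves the lower bounds and the right column. Section 3 gives a method with one shrinkage per step that solves (1.1) and (1.2) for every $\Phi$ and attains the order $1/k$ for $\Phi=I$. Its output converges while one stored image grows linearly. We show that an averaged scheme with $q<r$ cannot avoid such growth.

The closest earlier lower bounds concern resolvent splittings. Our notion of exactness is modeled on the fixed-point encodings of Ryu [21], who showed that three operators cannot be split without enlarging the state. Malitsky and Tam [15] found the smallest state for any number of operators when each resolvent is evaluated once, and [1] treats compositions with linear maps. These results concern schemes that must work for all maximal monotone operators. Ours needs only $\ell_1$ denoising, places no limit on the state, and also yields a rate.

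Accumulating before projecting is the idea of dual averaging [16] and of linearized Bregman iteration [4]. The energy estimate in Section 3 follows the pattern of primal-dual methods with Bregman distances [6]. What we add is that accumulation keeps the whole iteration in spatial domain, and that the iterates themselves converge.

## 2 Lower bounds for spatial-domain schemes

The coefficients of a scheme define it in every dimension. On a blockwise direct sum of frames, it acts on each summand separately. A frame can be padded with the summand $r^{-1/2}(I,\dots,I)^T$, carrying zero data and zero state. Hence exactness and averagedness pass to smaller dimensions, and counterexamples pass to larger ones.

The maps $y_j$, $F_f(z)$ and $U_f(z)$ are continuous and piecewise affine in $(f,z)$, with finitely many polyhedral pieces. In particular they are Lipschitz.

### 2.1 Two frames that a scheme cannot distinguish

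Let $\Psi\in\mathcal P_r$ be a frame of $\mathbb R^n$ without zero atoms. The frame $\hat\Psi=\Psi\oplus\Psi\oplus\Psi$ acts on images $(x_1,x_2,x_3)$ with three channels. Each atom $\psi_i$ produces a triple $s_i=(\langle\psi_i,x_\nu\rangle)_{\nu=1}^3$. With $\mathbf 1=(1,1,1)^T$, put
$$Q=\tfrac23\mathbf 1\mathbf 1^T-I_3 .$$
This matrix is orthogonal, $Q\mathbf 1=\mathbf 1$, and $Qe_1=(-\frac13,\frac23,\frac23)^T$.

Let $\hat\Psi^{(i)}$ be the frame that produces $Qs_i$ instead of $s_i$ and leaves all other triples unchanged. It arises from $\hat\Psi$ by multiplying one block by an orthogonal matrix. So both frames lie in $\mathcal P_r$, and both lie in $\mathcal U_r$ if $\Psi$ does.

Let $\sigma$ be the threshold of atom $i$ in the $j$-th shrinkage. Define the margin
$$m_{ij}(y)=\big|\,|\langle\psi_i,y\rangle|-\sigma\big|\quad\text{if }\sigma>0,\qquad m_{ij}(y)=\infty\quad\text{if }\sigma=0.$$
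We say that $y$ *touches* atom $i$ in this shrinkage if $m_{ij}(y)=0$.

Finally, choose $w$ with $\langle\psi_i,w\rangle\ne0$ for all $i$. For $0\le t\le1$ set
$$g=\lambda\Psi^T\mathrm{sign}(\Psi w),\qquad f_t=g+tw,\qquad\hat f_t=(f_t,f_0,f_0). \tag{2.1}$$

**Lemma 2.1** *Fix an atom $i$.*

*(a) If $\|y'-y\|\le m_{ij}(y)$, then the operators $\mathcal C_{\Sigma_j}$ of $\hat\Psi$ and $\hat\Psi^{(i)}$ agree at $(y',y,y)$.*

*(b) There is $c_0>0$ such that, for $0\le t\le 1$, the solutions for $\hat\Psi$ and $\hat\Psi^{(i)}$ with data $\hat f_t$ have distance at least $c_0t$.*

**Proof.** (a) Only the $i$-th triple matters. It is $s=s_0\mathbf 1+\varepsilon e_1$, where $s_0=\langle\psi_i,y\rangle$. Since $\|\psi_i\|\le1$, we have $|\varepsilon|\le m_{ij}(y)$. All entries of $s$ and of $Qs=s_0\mathbf 1+\varepsilon Qe_1$ lie within $|\varepsilon|$ of $s_0$. On this interval the projection $P$ onto $[-\sigma,\sigma]$ is an affine function $x\mapsto ax+b$. Therefore
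$$Q^TP(Qs)=Q^T(aQs+b\mathbf 1)=as+b\mathbf 1=P(s).$$

(b) By (1.3), the solution for $\hat\Psi$ is $\hat u=(tw,0,0)$. Let $J'$ and $u'$ be the penalty and the solution for $\hat\Psi^{(i)}$. Put $\Delta(x)=J'(x)-\langle(g,g,g),x\rangle$. Since $\|Qe_1\|_1=5/3$,
$$\Delta(\hat u)=\tfrac23\lambda t\,|\langle\psi_i,w\rangle|.$$
Condition (1.3) gives $\Delta(u')=\langle\hat u-u',u'\rangle$ and $\|u'\|\le\|\hat f_t\|$. If $L$ is a Lipschitz constant of $\Delta$, it follows that $\Delta(\hat u)\le(L+\|\hat f_t\|)\|\hat u-u'\|$. □

To tell these frames apart, a scheme must come close to the threshold of every atom. Generically, one shrinkage reaches only as many thresholds as the dimension. We need this fact in the plane.

Let the $l$-th basis of $\Psi\in\mathcal U_r$ be the standard basis of $\mathbb R^2$ rotated by $\theta_l$. For given thresholds and almost all $(\theta_1,\dots,\theta_r)$,
$$\text{no }y\in\mathbb R^2\text{ touches three atoms in the same shrinkage.} \tag{2.2}$$
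Indeed, among any three atoms there is one that is the only member of its block, say block $l$. For almost all angles the other two are not parallel. Touching both leaves four possible points $y\ne0$, which do not depend on $\theta_l$. Each of these points touches the remaining atom for only finitely many $\theta_l\in[0,2\pi)$. Fubini's theorem gives (2.2).

### 2.2 Fixed points

**Theorem 2.2** *Let $N\ge6$. A scheme with $q$ shrinkages that is exact on $\mathcal U_r$ exists if and only if $q\ge r$. For $q=r$ there is an exact averaged scheme with $\|u^k-u^*(f)\|\le C\tau^k$, where $C$ and $\tau<1$ depend only on $\Psi$ and $\lambda$.*

**Proof.** 1. Suppose that a scheme with $q<r$ is exact. Choose a frame $\Psi\in\mathcal U_r$ of $\mathbb R^2$ that satisfies (2.2), and take the data (2.1). The set
$$\{(t,z):\ 0\le t\le1,\ F_{f_t}(z)=z\}$$
is a finite union of closed convex polyhedra. By exactness, its projection onto the $t$-axis is $[0,1]$.

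The projection of one of these polyhedra thus contains arbitrarily small positive $t$. Projections of polyhedra are closed, so it also contains $0$. By convexity, there are fixed points $z_t$ of $F_{f_t}$, for all small $t\ge0$, that depend affinely on $t$.

2. Let $y_{j,t}$ be the arguments of the shrinkages at $z_t$. By (2.2), the points $y_{1,0},\dots,y_{q,0}$ touch at most $2q$ of the $2r$ atoms. Let $i$ be an untouched atom. Choose $t>0$ so small that $\|y_{j,t}-y_{j,0}\|\le m_{ij}(y_{j,0})$ for all $j$.

For the frame $\hat\Psi$ and the data $\hat f_t$, the state $(z_t,z_0,z_0)$ is a fixed point, with arguments $(y_{j,t},y_{j,0},y_{j,0})$. By Lemma 2.1(a) and induction on $j$, the step from this state is identical for $\hat\Psi^{(i)}$. The state is therefore fixed for both frames and has the same output. The two solutions differ by Lemma 2.1(b), which contradicts exactness.

3. For the converse, let $\Lambda_l$ equal $\lambda$ on block $l$ and zero elsewhere. Consider the scheme
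$$u^{k+1}=f-\frac1r\sum_{l=1}^rz_l^k,\qquad z_l^{k+1}=r\,\mathcal C_{\Lambda_l}(z_l^k+u^{k+1}),\quad l=1,\dots,r.$$
In the variables $p_l=\Psi_lz_l$ it reads
$$u^{k+1}=f-\Psi^Tp^k,\qquad p^{k+1}=P_\Lambda(p^k+\Psi u^{k+1}).$$
This is (1.4) with $\mu=1$ and $u^0+b^{-1}=f$. The iteration map is a composition of two firmly nonexpansive maps, so it is averaged. By (1.3), its fixed points form the nonempty set
$$D_f=\{p\in B_\Lambda:\Psi^Tp=f-u^*(f)\}.$$
Hence the scheme is exact.

The rate follows from a standard error bound argument, cf. [14]. By Hoffman's theorem [10], the distance to a nonempty polyhedron is at most a constant times the violation of its constraints, and the constant depends only on the constraint matrix. So there is $h>1$, independent of $f$, with
$$\mathrm{dist}(p,D_f)\le h\,\|\Psi^Tp-f+u^*(f)\|\qquad(p\in B_\Lambda).$$
For $k\ge1$ let $\bar p$ be the point of $D_f$ nearest to $p^k$. Then
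$$\|p^{k+1}-\bar p\|^2\le\|(I-\Psi\Psi^T)(p^k-\bar p)\|^2\le(1-h^{-2})\,\mathrm{dist}(p^k,D_f)^2 .$$
Since $\|u^{k+1}-u^*(f)\|\le\mathrm{dist}(p^k,D_f)$ and $B_\Lambda$ is bounded, the estimate follows for all $k\ge2$, and also for $k=1$ when $p^0\in B_\Lambda$. □

**Remark.** Suppose that each $\Sigma_j$ is a multiple of the identity and that the scheme is exact for all Parseval frames of size $M\times N$, $N\ge3$. Then even $q>(M-N)/3$. To see this, take a frame of $\mathbb R^1$ with $\lfloor(M-N)/3\rfloor+1$ atoms of distinct positive lengths. Each argument touches at most one of them. Steps 1 and 2 apply after padding the three-channel frames with $I_{N-3}$ and zero rows.

### 2.3 Speed of convergence

A scheme without fixed points can still have convergent outputs. To treat this case we describe the orbits. The existence of the drift $\zeta$ below is classical [18, 2, 12]. We include a proof because we also need the arguments of the shrinkages.

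**Lemma 2.3** *Suppose that $F=F_f$ satisfies (1.6). There are a state $\zeta$ and images $\eta_1,\dots,\eta_q$ such that, along every orbit, $z^k-k\zeta$ and $y_j^k-k\eta_j$ converge geometrically. Moreover, $\zeta=0$ if and only if $F$ has a fixed point.*

**Proof.** The range of $F-I$ is a finite union of polyhedra, so it has an element $\zeta=F\bar z-\bar z$ of least norm. This gives the last assertion. Applying (1.6) to $\bar z$ and $F\bar z$ and using minimality, we get $F^2\bar z-F\bar z=\zeta$. Inductively $F^k\bar z=\bar z+k\zeta$. Hence $x^k=z^k-k\zeta$ is bounded.

Fix an image $\eta$. For $y$ in a bounded set and large $k$, the value $\mathcal C_\Sigma(k\eta+y)$ does not depend on $k$, since all coefficients with $\langle\psi_i,\eta\rangle\ne0$ are saturated. We apply this to $j=1,\dots,q$ in turn. For $x$ in any bounded set and large $k$, we obtain
$$y_j(x+k\zeta)=k\eta_j+\tilde y_j(x),\qquad F(x+k\zeta)=k\zeta'+\zeta+\tilde F(x),$$
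with fixed $\eta_j,\zeta'$ and continuous piecewise affine maps $\tilde y_j,\tilde F$. Taking $x=\bar z$ shows that $\zeta'=\zeta$ and $\tilde F\bar z=\bar z$. The map $\tilde F$ inherits (1.6), and $x^{k+1}=\tilde Fx^k$ for large $k$.

Let $d_k$ be the distance from $x^k$ to the fixed points of $\tilde F$. By (1.6),
$$d_{k+1}^2\le d_k^2-\alpha\|x^{k+1}-x^k\|^2,$$
so the steps tend to zero. Robinson's theorem [20] states that the distance to the nonempty zero set of a piecewise affine map is at most a constant times the norm of its value, whenever that norm is small. Thus $d_k\le C\|x^{k+1}-x^k\|$ for large $k$. Consequently $d_k$ and the steps decay geometrically, and the assertions follow. □

**Corollary 2.4** *Let $N\ge6$ and $q<r$. Suppose that a scheme is averaged on $\mathcal U_r$ and that $u^k\to u^*(f)$ for all frames in $\mathcal U_r$, all data and all starting points. Then, for some frame and some $f$, every orbit satisfies $z^k/k\to\zeta\ne0$.*

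**Proof.** Every fixed point has the correct output. By Theorem 2.2, some instance therefore has no fixed point. Now apply Lemma 2.3. □

**Theorem 2.5** *Let $N\ge12$ and $q<r$.*

*(a) For every scheme that is averaged on $\mathcal U_r$, there are a frame in $\mathcal U_r$, a starting point $z^0$ and constants $c,R>0$ such that*
$$\sup_{\|f\|\le R}\|u^k-u^*(f)\|\ \ge\ \frac ck\qquad\text{for all }k\ge1. \tag{2.3}$$

*(b) For every scheme that is averaged on $\mathcal P_r$, the bound (2.3) holds for some frame in $\mathcal P_r$ and the starting point $z^0=0$.*

**Proof.** 1. We first find a frame $\Psi$ of $\mathbb R^n$ with $n\le2$, an atom $i$, a number $\gamma>0$ and an orbit for the data $f_0$ such that
$$m_{ij}(y_j^k)\ge\gamma\qquad\text{for all }j\text{ and all }k\ge0. \tag{2.4}$$

For (a), take a frame with property (2.2) and any orbit. Let $\bar y_j=\lim_k(y_j^k-k\eta_j)$. Some atom $i$ is touched by none of $\bar y_1,\dots,\bar y_q$ in the respective shrinkages. Each sequence $\langle\psi_i,y_j^k\rangle$ either tends to $\pm\infty$ or converges to $\langle\psi_i,\bar y_j\rangle$. So (2.4) holds from some index on, and we take the state at that index as the starting point.

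For (b), let $n=1$, $w=1$ and $z^0=0$. The frame is a point $a=(a_1,\dots,a_r)$ of the unit sphere, where $r\ge2$. For almost every $a$, no $y$ touches two atoms in the same shrinkage. The preceding argument then gives an atom with (2.4) for large $k$. It remains to exclude touches at finite times.

Each $y_j^k$ equals one of finitely many polynomials in $a$, according to the signs of the $a_l$ and the earlier saturation patterns. A touch requires $a_l^2\pi(a)^2=\sigma^2>0$ for such a polynomial $\pi$. This equation fails where $a_l=0$. Since the sphere is a connected real analytic manifold, the equation holds only on a null set. We choose $a$ outside these countably many null sets and obtain (2.4).

2. Run the scheme from the same starting point with data $f_t$. Since $F_{f_0}$ is nonexpansive and $F_f(z)$ is Lipschitz in $f$,
$$\|z_t^{k+1}-z_0^{k+1}\|\le\|z_t^k-z_0^k\|+Lt .$$
During the first $k$ steps, the arguments of the shrinkages in the two runs therefore differ by at most $L'kt$. Here $L'$ does not depend on $k$ or $t$.

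3. Given $k$, put $t=\min\{1,\gamma/L'\}/k$. Use the data $\hat f_t$ and the above starting point in all three channels. By (2.4) and Lemma 2.1(a), the first $k$ steps for $\hat\Psi$ and $\hat\Psi^{(i)}$ coincide. By Lemma 2.1(b), their common output has error at least $c_0t/2$ for one of the two frames. Hence (2.3) holds for the single frame $\hat\Psi\oplus\hat\Psi^{(i)}$, of dimension at most 12, with data $(\hat f_t,\hat f_t)$. □

## 3 The accumulating split Bregman method

We replace the argument $b^k+u^{k+1}$ in (1.5) by the running sum of the iterates. This gives the algorithm in Table 1.

| Input: $\mu>0$, arbitrary images $u^0,v^0,b^0,b^{-1}$, and $f^0=f$. For $k=0,1,\dots$ |
|---|
| 1) $u^{k+1}=(\Phi^T\Phi+\mu I)^{-1}\big(\Phi^Tf^k+\mu(u^k+b^{k-1}-2b^k)\big)$ |
| 2) $v^{k+1}=v^k+u^{k+1}$ |
| 3) $b^{k+1}=v^{k+1}-\mathcal S_{\Lambda/\mu}(v^{k+1})$ |
| 4) $f^{k+1}=f$ for (1.1), and $f^{k+1}=f^k+f-\Phi u^{k+1}$ for (1.2) |

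Table 1: Accumulating split Bregman algorithm.

If $\Phi\Phi^T=I$, step 1 is explicit:
$$u^{k+1}=x+\tfrac1{\mu+1}\Phi^T(f^k-\Phi x),\qquad x=u^k+b^{k-1}-2b^k.$$
For two frames, the shrinkage in step 3 is the mean of a curvelet and a wavelet shrinkage, with thresholds $2|\Lambda_c|/\mu$ and $2|\Lambda_w|/\mu$. A step thus uses the same transforms as a step of [19, Tables 2 and 3].

### 3.1 Convergence for both models

We use twice that a convex function $G$ with 1-Lipschitz gradient satisfies
$$G(a)\ge G(b)+\langle\nabla G(b),a-b\rangle+\tfrac12\|\nabla G(a)-\nabla G(b)\|^2. \tag{3.1}$$
We also use the convex function
$$H_\Sigma(s)=\max_{\beta\in B_\Sigma}\big(\langle\beta,s\rangle-\tfrac12\|\beta\|^2\big),\qquad\nabla H_\Sigma=P_\Sigma .$$

**Theorem 3.1** *For every Parseval frame, every $\Lambda\ge0$, every $\Phi$, every $\mu>0$ and every starting point, the sequence $u^k$ of Table 1 converges to a solution of (1.1) or (1.2), respectively. The solution need not be unique.*

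**Proof.** 1. Put $\Sigma=\Lambda/\mu$ and
$$s^k=\Psi v^k,\qquad\beta^k=P_\Sigma s^k,\qquad\delta^k=\beta^k-\beta^{k-1},\qquad\omega^k=f^{k-1}-\Phi u^k.$$
For $k\ge2$, step 1 of the algorithm says
$$u^{k+1}-u^k=-\Psi^T(\beta^k+\delta^k)+\mu^{-1}\Phi^T\omega^{k+1}. \tag{3.2}$$
Both models are feasible convex quadratic programs that are bounded below. So there are a solution $u^*$ and multipliers $\beta^*\in B_\Sigma$ and $\omega^*$ with
$$\mu\langle\beta^*,\Psi u^*\rangle=J(u^*),\qquad\mu\Psi^T\beta^*=\Phi^T\omega^*.$$
For (1.1) we have $\omega^*=f-\Phi u^*$. Set
$$x^k=u^k-u^*,\qquad\rho^k=\omega^k-\omega^*,\qquad\xi^k=\Psi x^k-\delta^k,\qquad e^k=\Psi x^{k+1}-\xi^k .$$
Then (3.2) becomes
$$\Psi^Te^k=-\Psi^T(\beta^k-\beta^*)+\mu^{-1}\Phi^T\rho^{k+1}. \tag{3.3}$$

2. The function $G(s)=H_\Sigma(s)-\langle\beta^*,s\rangle+\frac12\|\beta^*\|^2$ is nonnegative. We have $s^{k+1}-s^k=\Psi u^{k+1}$ and $\langle\beta^{k+1}-\beta^*,\Psi u^*\rangle\le0$. Thus (3.1) gives
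$$G(s^{k+1})-G(s^k)\le\langle\beta^{k+1}-\beta^*,\Psi x^{k+1}\rangle-\tfrac12\|\delta^{k+1}\|^2 .$$
Expanding $\xi^{k+1}=\Psi x^{k+1}-\delta^{k+1}$ and $\xi^k=\Psi x^{k+1}-e^k$ yields
$$\tfrac12\|\xi^{k+1}\|^2-\tfrac12\|\xi^k\|^2=\langle\Psi x^{k+1},e^k-\delta^{k+1}\rangle+\tfrac12\|\delta^{k+1}\|^2-\tfrac12\|e^k\|^2 .$$
We add these relations and insert (3.3). For $V_k=G(s^k)+\frac12\|\xi^k\|^2$ we obtain
$$V_{k+1}\le V_k-\tfrac12\|e^k\|^2+\mu^{-1}\langle\Phi x^{k+1},\rho^{k+1}\rangle .$$

For (1.1), $\rho^{k+1}=-\Phi x^{k+1}$. For (1.2), $\rho^{k+1}-\rho^k=-\Phi x^{k+1}$, and so
$$2\langle\Phi x^{k+1},\rho^{k+1}\rangle=\|\rho^k\|^2-\|\rho^{k+1}\|^2-\|\Phi x^{k+1}\|^2.$$
In both cases summation shows that $V_k$ is bounded and that $e^k$, $\Phi x^k$ and $\rho^{k+1}-\rho^k$ tend to zero. Since $\delta^k$ is bounded, so is $u^k$.

Taking differences in (3.3) gives $\Psi^T\delta^k\to0$. From $e^k=\Psi(u^{k+1}-u^k)+\delta^k$ we conclude
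$$u^{k+1}-u^k\to0,\qquad\delta^k\to0. \tag{3.4}$$

3. We show that $u^k$ converges. Choose a cluster point $\bar u$ for which the support $A$ of $\Psi\bar u$ has the largest cardinality. Let $\Pi$ be the orthogonal projection onto
$$W=\{x:\ \Phi x=0,\ \langle\psi_i,x\rangle=0\text{ for }i\notin A\}.$$
Take any $\varepsilon>0$ so small that $|\langle\psi_i,u\rangle|\ge\varepsilon$ whenever $i\in A$ and $\|u-\bar u\|\le3\varepsilon$. For large $k$ all steps have length at most $\varepsilon$. We claim that, for all large $k$ with $\|u^k-\bar u\|\le2\varepsilon$,
$$\Pi(u^{k+1}-u^k)=0,\qquad\|(I-\Pi)(u^k-\bar u)\|\le\varepsilon/2. \tag{3.5}$$

For such $k$ and $i\in A$, the numbers $s_i^{k-2},s_i^{k-1},s_i^k,s_i^{k+1}$ are monotone with gaps at least $\varepsilon$. If $\delta_i^k\ne0$, a point of $(-\sigma_i,\sigma_i)$ lies between the middle two. Then
$$|\beta_i^{k+1}-\beta_i^{k-2}|\ge\min\{\varepsilon,\sigma_i\}>0,$$
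which (3.4) excludes for large $k$. So $\delta_i^k=0$, and $s_i^k\ne s_i^{k-1}$ forces $\beta_i^k=\pm\sigma_i$. Now (3.2) gives
$$\Pi(u^{k+1}-u^k)=-\sum_{i\in A}\beta_i^k\,\Pi\psi_i .$$
The right side lies in a finite set, and the left side tends to zero. This proves the first part of (3.5).

Every cluster point $u$ with $\|u-\bar u\|\le2\varepsilon$ satisfies $\Phi u=\Phi u^*=\Phi\bar u$. By maximality, $\Psi u$ has support $A$. Thus $u\in\bar u+W$, and compactness gives the second part of (3.5).

Choose a large index with $\|u^k-\bar u\|\le\varepsilon/2$. By (3.5) and induction, both components of $u^k-\bar u$ have norm at most $\varepsilon/2$ from then on. Since $\varepsilon$ can be arbitrarily small, $u^k\to\bar u$.

4. The function
$$\Gamma(u)=J(u)-\langle\omega^*,\Phi u\rangle$$
is nonnegative and positively homogeneous, and $\Gamma(u^*)=0$. From $H_\Sigma(s)\ge\sum_i(\sigma_i|s_i|-\sigma_i^2/2)$ and the bound on $G(s^k)$, we see that $\Gamma(v^k)$ is bounded. Since $v^k/k\to\bar u$, it follows that $\Gamma(\bar u)=0$. Together with $\Phi\bar u=\Phi u^*$ this gives $J(\bar u)=J(u^*)$. Hence $\bar u$ is a solution. □

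### 3.2 The optimal rate for denoising

Let $\Phi=I$ and $\mu=1$ in model (1.1). Start with $u^0+b^{-1}=f$ and $b^0=\mathcal C_\Lambda(v^0)$. Induction gives $u^{k+1}=f-b^k$, and Table 1 reduces to
$$v^{k+1}=f+\mathcal S_\Lambda(v^k),\qquad u^{k+1}=v^{k+1}-v^k. \tag{3.6}$$
This is a scheme with one stored image and $q=1$. It is averaged for every Parseval frame, because $\mathcal C_\Lambda$ is the 1-Lipschitz gradient of the convex function $H_\Lambda(\Psi\,\cdot)$.

**Lemma 3.2** *There is $\kappa=\kappa(\Psi,\Lambda)$ such that every $g\in\Psi^TB_\Lambda$ equals $\mathcal C_\Lambda(v)$ for some $v$ with $\|v\|\le\kappa$.*

**Proof.** Minimize $\frac12\|p\|^2$ over $p\in B_\Lambda$ subject to $\Psi^Tp=g$. The constraints are polyhedral, so the equation has a Lagrange multiplier $v$. The optimality condition is $p=P_\Lambda(\Psi v)$, whence $g=\mathcal C_\Lambda(v)$.

The map $\mathcal C_\Lambda$ is affine on each of finitely many polyhedra. Hoffman's bound, applied on each of them, provides a preimage of norm at most $C(1+\|g\|)$. The set $\Psi^TB_\Lambda$ is bounded, which completes the proof. □

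**Theorem 3.3** *For every Parseval frame and all $f$, $v^0$ and $k\ge1$, the iteration (3.6) satisfies*
$$\|u^k-u^*(f)\|\le\frac{2(\kappa+\|v^0\|)}{k}.$$
*For each fixed $f$ and $v^0$ the convergence is geometric, with constants that depend on $f$ and $v^0$.*

**Proof.** 1. Let $u^*=u^*(f)$ and $g=f-u^*$. Choose $v^*$ with $\mathcal C_\Lambda(v^*)=g$ and $\|v^*\|\le\kappa$. By (1.3), the vector $p=P_\Lambda(\Psi v^*)$ satisfies $\langle p,\Psi u^*\rangle=J(u^*)$. Hence $p_i=\lambda_i\,\mathrm{sign}(\Psi u^*)_i$ on the support of $\Psi u^*$. It follows that $\mathcal C_\Lambda(v^*+ku^*)=g$ for all $k\ge0$.

These points therefore minimize
$$G(v)=H_\Lambda(\Psi v)-\langle g,v\rangle+\text{const},$$
where the constant is chosen so that $\min G=0$. We have $\nabla G(v^k)=u^*-u^{k+1}$.

2. The vectors $x^k=v^k-v^*-ku^*$ satisfy $x^{k+1}=x^k-\nabla G(v^k)$. By (3.1),
$$\langle\nabla G(v^k),x^k\rangle\ge G(v^k)+\tfrac12\|\nabla G(v^k)\|^2.$$
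Thus $\|x^{k+1}\|^2\le\|x^k\|^2-2G(v^k)$, and
$$\sum_{k\ge0}G(v^k)\le\tfrac12\|x^0\|^2. \tag{3.7}$$

3. We adapt the usual passage from function values to gradients, cf. [17]. Put $a_k=\|u^k\|^2-\|u^*\|^2$. This sequence is nonincreasing, since (3.6) is nonexpansive. Moreover,
$$\langle u^*,u^k-u^*\rangle=J(u^*)-\langle u^*,\mathcal C_\Lambda(v^{k-1})\rangle\ge0,$$
so $a_k\ge\|u^k-u^*\|^2$. Another application of (3.1) gives
$$\begin{aligned}G(v^j)-G(v^{j+1})&\ge\langle u^{j+2}-u^*,u^{j+1}\rangle+\tfrac12\|u^{j+2}-u^{j+1}\|^2\\&=\tfrac12a_{j+2}+\tfrac12\|u^{j+1}-u^*\|^2 .\end{aligned}$$
Hence $G(v^j)\ge\frac12(k-j)a_{k+1}$ for $j\le k$. With (3.7) we get $k(k+1)a_{k+1}\le2\|x^0\|^2$. This proves the estimate for $u^2,u^3,\dots$. For the first iterate,
$$\|u^1-u^*\|=\|\mathcal C_\Lambda(v^0)-\mathcal C_\Lambda(v^*)\|\le\|x^0\|.$$

Finally, Lemma 2.3 shows that the differences $v^{k+1}-v^k$ converge geometrically. By the estimate just proved, their limit is $u^*$. □

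Theorems 2.5 and 3.3 together show that $1/k$ is the optimal uniform order for averaged schemes with $q<r$. One shrinkage per step attains it, and $r-1$ shrinkages cannot improve it.

## 4 Conclusions

The bias of split Bregman iteration in spatial domain is shared by a whole class of methods. On unions of $r$ orthonormal bases, correct fixed points require $r$ shrinkages per step. Their outputs contain as many numbers as the coefficient vector that one wanted to avoid. With fewer shrinkages, an averaged scheme that always finds the minimizer must let its state grow linearly on some instance, and its uniform rate is at best $1/k$. The accumulating method meets both limits for denoising. It also solves the two compressed sensing models with fixed parameters.

The lower bounds are worst-case statements for $\Phi=I$, and they do not concern the curvelet frame in particular. They do not cover parameters that vary with the step. The rate bound also requires averagedness. For general $\Phi$ we have proved convergence of the iterates, but no rate.

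## References

[1] F. Aragón-Artacho, R. Boţ, D. Torregrosa-Belén, A primal-dual splitting algorithm for composite monotone inclusions with minimal lifting, Numer. Algorithms **93**, 103-130 (2023).

[2] J. Baillon, R. Bruck, S. Reich, On the asymptotic behavior of nonexpansive mappings and semigroups in Banach spaces, Houston J. Math. **4**, 1-9 (1978).

[3] S. Becker, J. Bobin, E. Candès, NESTA: a fast and accurate first-order method for sparse recovery, SIAM J. Imaging Sci. **4**, 1-39 (2011).

[4] J. Cai, S. Osher, Z. Shen, Linearized Bregman iterations for compressed sensing, Math. Comput. **78**, 1515-1536 (2009).

[5] J. Cai, S. Osher, Z. Shen, Split Bregman methods and frame based image restoration, Multiscale Model. Simul. **8**, 337-369 (2009).

[6] A. Chambolle, T. Pock, On the ergodic convergence rates of a first-order primal-dual algorithm, Math. Program. **159**, 253-287 (2016).

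[7] J. Geppert, G. Plonka, Frame soft shrinkage operators are proximity operators, arXiv:1910.01820 (2019).

[8] T. Goldstein, S. Osher, The split Bregman method for L1-regularized problems, SIAM J. Imaging Sci. **2**, 323-343 (2009).

[9] M. Hasannasab, S. Neumayer, G. Plonka, S. Setzer, G. Steidl, J. Geppert, Frame soft shrinkage as proximity operator, arXiv:1910.02843 (2019).

[10] A. Hoffman, On approximate solutions of systems of linear inequalities, J. Res. Nat. Bur. Standards **49**, 263-265 (1952).

[11] U. Kamilov, E. Bostan, M. Unser, Variational justification of cycle spinning for wavelet-based solutions of inverse problems, IEEE Signal Process. Lett. **21**, 1326-1330 (2014).

[12] E. Kohlberg, Invariant half-lines of nonexpansive piecewise-linear transformations, Math. Oper. Res. **5**, 366-372 (1980).

[13] Y. Liu, Z. Zhan, J. Cai, D. Guo, Z. Chen, X. Qu, Projected iterative soft-thresholding algorithm for tight frames in compressed sensing magnetic resonance imaging, IEEE Trans. Med. Imaging **35**, 2130-2140 (2016).

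[14] Z. Luo, P. Tseng, On the linear convergence of descent methods for convex essentially smooth minimization, SIAM J. Control Optim. **30**, 408-425 (1992).

[15] Y. Malitsky, M. Tam, Resolvent splitting for sums of monotone operators with minimal lifting, Math. Program. **201**, 231-262 (2023).

[16] Y. Nesterov, Primal-dual subgradient methods for convex problems, Math. Program. **120**, 221-259 (2009).

[17] Y. Nesterov, How to make the gradients small, Optima **88**, 10-11 (2012).

[18] A. Pazy, Asymptotic behavior of contractions in Hilbert space, Israel J. Math. **9**, 235-240 (1971).

[19] G. Plonka, J. Ma, Curvelet-wavelet regularized split Bregman iteration for compressed sensing, Int. J. Wavelets Multiresolut. Inf. Process. **9**, 79-110 (2011).

[20] S. Robinson, Some continuity properties of polyhedral multifunctions, Math. Program. Study **14**, 206-214 (1981).

[21] E. Ryu, Uniqueness of DRS as the 2 operator resolvent-splitting and impossibility of 3 operator resolvent-splitting, Math. Program. **182**, 233-273 (2020).

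[22] Y. Yu, Better approximation and faster algorithm using the proximal average, Adv. Neural Inf. Process. Syst. **26** (2013).
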